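# Covering numbers of convex sets with nearly orthogonal subsets: a proof by an inscribed ball

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the lower bound of Kůrková and Sanguineti on covering numbers of symmetric convex subsets of Hilbert spaces. One inequality shows that such a set contains an $m$-dimensional ball whenever it contains $m$ nearly orthogonal elements, and the scaling of volume finishes the argument. No separated sets, codes, eigenvalues, or volume formulas are needed. At the same radius, the bound $bm-1$ on the binary logarithm of the covering number, where $b<0.19$, is improved to $m$.

*Keywords:* Covering numbers; Symmetric convex sets; Nearly orthogonal sets; Inscribed balls

## 1. Introduction

Lower bounds on covering numbers limit the accuracy attainable in nonlinear approximation [10,12] and in statistical estimation [4]. For a symmetric convex subset of a Hilbert space, they can be obtained from its nearly orthogonal subsets. The main theorem of Kůrková and Sanguineti [7, Theorem 3.8] is an estimate of this kind with explicit constants.

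The usual proofs of such estimates construct exponentially many well-separated combinations of the given elements. Makovoz [10, Lemma 3] took the coefficients from a combinatorial lemma of Lorentz [9]. Kůrková and Sanguineti took them from generalized Hadamard matrices [3], and Klusowski and Barron [4] from constant-weight codes. The simplest earlier proof that we know, and the closest to ours, is due to Siegel and Xu [11, Lemma 1 and Corollary 1], [12, Lemma 10]. They choose a maximal separated subset of the $\ell_1$-ball, count it by volume, and transfer it to the Hilbert space by the Gram matrix and Gershgorin's theorem.

We show that the separated set can be omitted altogether. Under the hypotheses of [7], the convex set contains a finite-dimensional ball whose radius is at least twice that of the covering balls. This proves the theorem in a few lines, with a better constant.

Both ingredients have precedents. An inscribed ball appears in [12] as an estimate of Bernstein widths, although the entropy bound there is derived from a separated set. The volume bound for coverings of a ball is classical [5], and is recalled for another purpose in [7, proof of Lemma 6.2]. Our contribution is the observation that these two facts make the rest of the earlier proofs unnecessary.

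Notation is fixed in Section 2. The bounds are stated in Section 3 and proved in Section 4, without the use of any cited result. Section 5 compares the argument with its predecessors.

## 2. Preliminaries

Throughout, $(X,\|.\|)$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$. A complex space can be treated as a real one by taking the real part of the inner product, which preserves all the hypotheses below.

A set $F\subseteq X$ is *symmetric* if $F=-F$. If $F$ is symmetric and convex and $g_1,\dots,g_m\in F$, then

$$\sum_{i=1}^m c_ig_i\in F\quad\text{whenever}\quad\sum_{i=1}^m|c_i|\leqslant 1,\tag{1}$$

because such a sum is a convex combination of the points $\pm g_i$ and $0$.

For $\varepsilon\geqslant0$, the *covering number* $\mathcal N(F,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$, with centers in $F$, that cover $F$. It is $+\infty$ if there is no finite cover, and it is non-increasing in $\varepsilon$. Our proofs remain valid when the centers are allowed anywhere in $X$.

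## 3. Lower bounds

We use two notions from [7].

**Definition 3.1.** For $A\subseteq X$ and a positive integer $r$, let $A_r=\{f\in A\mid \|f\|\geqslant 1/r\}$. If all these sets are finite, the *decay function* of $A$ is $\alpha_A(r)=\operatorname{card}A_r$.

**Definition 3.2.** A set of $m$ elements $g_1,\dots,g_m$ of $X$ is *$\delta$-nearly orthogonal* if

$$\sum_{i\neq j}|\langle g_i,g_j\rangle|\leqslant\delta,$$

where the sum runs over ordered pairs of distinct indices.

The following theorem contains [7, Theorem 3.8].

**Theorem 3.3.** *Let $F$ be a symmetric convex subset of a Hilbert space, and let $A\subseteq F$ have decay function $\alpha_A$. For every positive integer $r$ such that $A_r$ is nonempty and $\delta_r$-nearly orthogonal with $\delta_r\leqslant1/r^2$,*

$$\alpha_A(r)\leqslant\log_2\mathcal N\left(F,\frac1{2r}\sqrt{\frac{1-r^2\delta_r}{\alpha_A(r)}}\right).\tag{2}$$

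In [7] it is also assumed that $A$ is infinite and $\alpha_A(r)\geqslant3$. The left-hand side there is $b\,\alpha_A(r)-1$, where $b=1-\mathscr H(\frac14)$ and $\mathscr H$ is the binary entropy function. This constant is approximately $0.189$, while the value printed in [7] is $0.085$. Inequality (2) implies the statement with either value.

**Example 3.4.** Let $\{e_n\}$ be the standard basis of $\ell_2$, $\gamma$ a positive integer, $A=\{n^{-1/\gamma}e_n\mid n\geqslant1\}$, and $F=\operatorname{conv}(A\cup-A)$. Here $\alpha_A(r)=r^\gamma$ and $\delta_r=0$, so

$$r^\gamma\leqslant\log_2\mathcal N\left(F,\tfrac12r^{-(\gamma+2)/2}\right).$$

This recovers, with an explicit constant, the lower bound of Carl, Kyrezi and Pajor [2] discussed in [7, Example 3.9].

The asymptotic estimate [7, Corollary 3.11] also follows in an explicit form.

**Corollary 3.5.** *Let $t,\gamma>0$, and let $F$ be a symmetric convex subset of a Hilbert space containing $tA$, where every $A_r$ is finite and orthogonal and $\alpha_A(r)\geqslant r^\gamma$. Then for $0<\varepsilon\leqslant t/3$,*

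$$2^{-\gamma}\left(\frac t{3\varepsilon}\right)^{2\gamma/(\gamma+2)}\leqslant\log_2\mathcal N(F,\varepsilon).$$

The two-sided estimate [7, Theorem 3.12] is this lower bound together with a known upper bound [1], [2, Proposition 5.1], which is quoted in [7] as well. That bound says that if $G\subseteq X$ satisfies $\mathcal N(G,\varepsilon)=O(\varepsilon^{-\beta})$ as $\varepsilon\downarrow0$ for some $\beta>0$, then $\log_2\mathcal N(\operatorname{conv}(G\cup-G),\varepsilon)=O(\varepsilon^{-2\beta/(\beta+2)})$. It plays no part in the proofs below.

## 4. Proofs of the lower bounds

The whole argument is in the following lemma.

**Lemma 4.1.** *Let a symmetric convex set $F\subseteq X$ contain a $\delta$-nearly orthogonal set of $m\geqslant1$ elements $g_1,\dots,g_m$, each of norm at least $a>0$, where $\delta<2a^2$. Put $\rho=\sqrt{(a^2-\delta/2)/m}$. Then for every $\varepsilon>0$,*

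$$(\rho/\varepsilon)^m\leqslant\mathcal N(F,\varepsilon).$$

**Proof.** Let $E$ be the span of $g_1,\dots,g_m$ and let $f=\sum_ic_ig_i\in E$. For $i\ne j$ we have $|c_ic_j|\leqslant\frac12\sum_kc_k^2$. This and the Cauchy–Schwarz inequality give

$$\|f\|^2=\sum_ic_i^2\|g_i\|^2+\sum_{i\neq j}c_ic_j\langle g_i,g_j\rangle\geqslant\Big(a^2-\frac\delta2\Big)\sum_ic_i^2\geqslant\rho^2\Big(\sum_i|c_i|\Big)^2.\tag{3}$$

By (3), $f=0$ only if all $c_i$ vanish, so $\dim E=m$. By (3) and (1), $\|f\|\leqslant\rho$ implies $f\in F$. Thus $F$ contains a ball of $E$ of radius $\rho$.

A ball of $X$ of radius $\varepsilon$ meets $E$ inside the ball of radius $\varepsilon$ about the orthogonal projection of its center onto $E$. If $N$ balls of radius $\varepsilon$ cover $F$, comparing volumes in $E$ therefore gives $\rho^m\leqslant N\varepsilon^m$. $\square$

**Proof of Theorem 3.3.** Apply Lemma 4.1 to $A_r$, with $m=\alpha_A(r)$, $a=1/r$, and $\delta=\delta_r$. It gives $\mathcal N(F,\rho/2)\geqslant2^m$, and the radius in (2) is $\frac12\sqrt{(a^2-\delta)/m}\leqslant\rho/2$. $\square$

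**Proof of Corollary 3.5.** Put $x=(t/(3\varepsilon))^{2/(\gamma+2)}\geqslant1$ and $r=\lfloor x\rfloor\geqslant x/2$. Apply Lemma 4.1 to $m=\lceil r^\gamma\rceil\leqslant2r^\gamma$ elements of $tA_r$, with $a=t/r$ and $\delta=0$. Then

$$\rho\geqslant\frac t{\sqrt2}\,r^{-(\gamma+2)/2}\geqslant\frac{3\varepsilon}{\sqrt2}\geqslant2\varepsilon,$$

so $\log_2\mathcal N(F,\varepsilon)\geqslant m\geqslant(x/2)^\gamma$. $\square$

## 5. Discussion

The proof in [7] needs a lower bound on the number of rows of a generalized Hadamard matrix, an eigenvalue estimate for Gram matrices, an entropy bound for binomial sums, and a passage from separated sets to coverings. Inequality (3) replaces the eigenvalue estimate. The fact that $m$-dimensional volume scales as the $m$th power of the radius replaces the other three steps.

Siegel and Xu [11,12] also use the scaling of volume, but in the coefficient space. There a covering estimate is converted into a separated set, which is mapped into $X$ and converted back into a covering estimate. Lemma 4.1 removes both conversions, along with Gershgorin's theorem.

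Removing the conversions is also what gives the full radius. If $\lambda$ is the least eigenvalue of the Gram matrix, the construction in [11] yields $2^m$ points at mutual distances at least $\frac12\sqrt{\lambda/m}$. By the triangle inequality, this controls coverings of radius below $\frac14\sqrt{\lambda/m}$. For orthogonal elements of norm $1/r$, that is half the radius in (2), and doubling the separation reduces the volume count from $2^m$ to $1$. The proof of Lemma 4.1 has no such loss. With $\lambda$ in place of $a^2-\delta/2$, it gives the radius $\frac12\sqrt{\lambda/m}$ stated in [11, Lemma 1].

Another known way to avoid separated sets is to compute the volume of the whole symmetric convex hull. This is standard for $\ell_p$-balls [6], and Li and Siegel [8, Lemma 2.1] do it for arbitrary elements of a Hilbert space. It gives a better constant for large $m$. To reach Theorem 3.3 that way, however, one needs the volumes of the cross-polytope and of the Euclidean ball, a lower bound on the Gram determinant, and an estimate of the Gamma function. In Lemma 4.1 a ball is compared with balls, so none of these quantities has to be computed.
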